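\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\def\XX{\boldsymbol{X}}
\def\xx{\boldsymbol{x}}
\def\zz{\boldsymbol{z}}
\def\pp{\boldsymbol{p}}
\def\ba{\boldsymbol{a}}
\def\FF{\mathcal{F}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Extremal negative dependence and the strongly Rayleigh property for bounded count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
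\maketitle

\begin{abstract}
Cossette, Marceau, Mutti and Semeraro proved that the $\Sigma$-countermonotonic distribution of maximum entropy with given Bernoulli marginals is strongly Rayleigh. We extend their theorem to marginals on $\{0,\dots,n\}$. A Fr\'echet class with at least two non-degenerate marginals of this kind contains a strongly Rayleigh $\Sigma$-countermonotonic distribution if and only if the marginals are Poisson binomial and their parameters satisfy Horn's inequalities. For Poisson binomial marginals, we prove that these inequalities hold whenever the variances add up to at least $2n-1$, and that this threshold is sharp for every $n\ge2$. If the log-odds of the parameters of each marginal are $\delta$-separated and the variances add up to at least a universal constant times $n-1+\delta^{-2}$, then the maximum entropy distribution among those whose sum is smallest in convex order is strongly Rayleigh. Both terms of this condition have the optimal order.
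\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E05, 60E15; secondary 15A42, 62H05.

\section{Introduction}

Two different things can be asked of a negatively dependent random vector with given marginals. One is that its components offset each other as much as possible. This leads to joint mixability and to $\Sigma$-countermonotonicity, a notion introduced in \cite{PW} and attainable in every Fr\'echet class. The other is that the vector satisfies strong correlation inequalities. For discrete vectors, the reference notion is the strongly Rayleigh property of \cite{BBL}, which implies negative association. Neither requirement implies the other, and the compatibility of joint mixability with negative association and weaker notions is studied in \cite{KLW}.

For Bernoulli marginals the two requirements are always compatible. Building on conditional Bernoulli sampling \cite{Hajek,CDL} and on its stability \cite{BBL,BJ}, the authors of \cite{CMMS} proved in their Theorem~4.2 that the $\Sigma$-countermonotonic distribution of maximum entropy is strongly Rayleigh. Later work on these questions, such as the parametric family of \cite{CMMS2} and the covariance bounds of \cite{CC}, also concerns Bernoulli vectors. The strongly Rayleigh property is defined for count vectors as well \cite{GLP}, but we know of no earlier description of the count marginals for which the theorem survives. In this paper we give one for marginals with finite support.

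Formally, let $F_1,\dots,F_d$, $d\ge2$, be non-degenerate distributions on $\{0,\dots,n\}$, and let $V$ be the sum of their variances. The marginals of a strongly Rayleigh vector are necessarily Poisson binomial, that is, distributions of sums of independent Bernoulli variables. We call the means of these variables the spectrum of the marginal.

Our first result, Theorem~\ref{thm:char}, characterizes the Fr\'echet classes that contain a strongly Rayleigh $\Sigma$-countermonotonic vector. They are those whose spectra, completed by one number when the total mean is not an integer, are the eigenvalues of Hermitian matrices that add up to the identity. The criterion is therefore the system of Horn's inequalities \cite{Kl,KT}. The passage from polynomials to matrices uses the Helton--Vinnikov theorem \cite{HV,LPR}. The idea of deriving Horn's inequalities for hyperbolic polynomials from that theorem is due to \cite{Gu,Se}; see also \cite{CW}.

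Horn's inequalities are numerous and are defined recursively. Our second result, Theorem~\ref{thm:var}, shows that for Poisson binomial marginals they all follow from the single inequality
\[
V\ge 2n-1,
\]
and that no smaller number can replace $2n-1$ when $n\ge2$. For $n=1$ no condition is needed. The closest results we know concern tight fusion frames \cite{CFMWZ,BLR}, which correspond to binomial marginals with a common success probability. Our theorem allows arbitrary spectra.

Our third result, Theorem~\ref{thm:ent}, extends the maximum entropy statement. Suppose that the marginals are Poisson binomial, that the log-odds within each spectrum are at least $\delta$ apart, and that
\[
V\ge C\,(n-1+\delta^{-2}),
\]
where $C$ is a universal constant, which we do not compute. Then the distribution of maximum entropy among those with the smallest sum in convex order is strongly Rayleigh, and it is obtained by conditioning independent Poisson binomial variables on their sum. For Bernoulli marginals $n=1$ and $\delta=\infty$, so the hypothesis is void and the statement is that of \cite{CMMS}. Examples show that both terms have the right order. In particular, a single binomial marginal with two trials, added to Bernoulli marginals, can make the maximum entropy distribution fail to be strongly Rayleigh for arbitrarily large $V$.

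Sections~\ref{sec:neg} and~\ref{sec:ext} collect the tools on negative dependence and on extremal negative dependence. Section~\ref{sec:main} contains the three theorems and the examples. In Section~\ref{sec:blocks} we return to Bernoulli vectors and prescribe the distributions of sums over blocks of components.

\section{Negative dependence}\label{sec:neg}

Throughout, $d\ge2$ and $\FF=\FF(F_1,\dots,F_d)$ is the Fr\'echet class of vectors $\XX=(X_1,\dots,X_d)$ with $X_j\sim F_j$. Each $F_j$ is supported on the integers, with smallest support point $0$ and largest support point $n_j\ge1$. This is only a normalization, since translating a component or deleting a constant one does not affect the properties we study. We write $[k]=\{1,\dots,k\}$ and
\[
S=\sum_{j=1}^dX_j,\qquad \mu=\sum_{j=1}^dE[X_j],\qquad V=\sum_{j=1}^d\Var(X_j),\qquad n=\max_jn_j .
\]

\subsection{Strongly Rayleigh property}

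\begin{definition}
A polynomial is stable if it does not vanish when all its variables have positive imaginary part. A bounded vector $\XX$ of non-negative integers is strongly Rayleigh if its probability generating function (pgf) $\PP_{\XX}(\zz)=E[z_1^{X_1}\cdots z_d^{X_d}]$ is stable.
\end{definition}

We use the following known facts.
\begin{enumerate}
\item[(S1)] The strongly Rayleigh property is preserved by deleting components and by replacing some components with their sum \cite[Lemma 2.4]{Wa}.
\item[(S2)] A polynomial with non-negative coefficients is stable if and only if its homogenization is stable \cite[Theorem 4.5]{BBL}.
\item[(S3)] The support of a homogeneous stable polynomial with non-negative coefficients is M-convex \cite{Br,BH}. It is therefore the set of integer points of a base polytope \cite[Chapter 4]{Mu}. In three variables, such a polytope is defined by the value of the coordinate sum and by a lower and an upper bound on each coordinate.
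\item[(S4)] The elementary symmetric polynomials $e_k$ are stable; see \cite{BBL}.
\end{enumerate}

A single variable $X$ is strongly Rayleigh if and only if its pgf has only real zeros, that is,
\[
\PP_X(z)=\prod_i(1-\lambda_i+\lambda_iz),\qquad 1\ge\lambda_1\ge\lambda_2\ge\dots>0 .
\]
We then say that $X$ is Poisson binomial with \emph{spectrum} $\lambda$, and we append zeros to $\lambda$ when a longer vector is needed. The mean is $\sum\lambda_i$ and the variance is $\sum\lambda_i(1-\lambda_i)$. If $F_j$ is Poisson binomial, our normalization gives it a spectrum $\lambda^{(j)}\in(0,1)^{n_j}$.

The next lemma links the strongly Rayleigh property with sums of matrices. Its first part follows the method of \cite{Gu,Se}, and its second part is the usual determinantal construction.

\begin{lemma}\label{lem:mat}
Let $m\ge1$ be an integer.
\begin{enumerate}
\item If $\XX$ is strongly Rayleigh and $S\le m$, there are real symmetric $m\times m$ matrices $A_1,\dots,A_d$ such that the eigenvalues of $A_j$ are the spectrum of $X_j$ and those of $\sum_jA_j$ are the spectrum of $S$.
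\item If $A_1,\dots,A_d$ are positive semidefinite and $\sum_jA_j=I_m$, then $\det(\sum_jz_jA_j)$ is the pgf of a strongly Rayleigh vector with $S=m$, and the spectrum of $X_j$ consists of the eigenvalues of $A_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $d=2$. By (S2), $Q(z,w,y)=y^m\PP_{\XX}(z/y,w/y)$ is stable. So the ternary form $h(x,u,v)=Q(x+u,x+v,x)$ has only real zeros in $x$ for real $u,v$, and $h(1,0,0)=1$. The Helton--Vinnikov theorem \cite{HV,LPR} states that every such form of degree $m$ equals $\det(xI+uA_1+vA_2)$ for some real symmetric $m\times m$ matrices. Hence
\begin{equation}\label{eq:HV}
\PP_{\XX}(1+u,1+v)=\det(I+uA_1+vA_2).
\end{equation}
Setting $v=0$, $u=0$ and $u=v$ identifies the eigenvalues of $A_1$, $A_2$ and $A_1+A_2$.

For $d>2$, suppose that $A_1,\dots,A_{d-1}$ have been found for the first $d-1$ components. The pair $(S-X_d,X_d)$ is strongly Rayleigh and gives two matrices $A,B$. Since $A$ and $A_1+\dots+A_{d-1}$ have the same eigenvalues, an orthogonal conjugation of the pair $(A,B)$ makes them equal. Take $A_d=B$.

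2. Write each $A_j$ as a sum of positive semidefinite matrices of rank one. By the Cauchy--Binet formula the determinant has non-negative coefficients. It is homogeneous of degree $m$ and equals $1$ at $(1,\dots,1)$. If every $z_j$ has positive imaginary part, then $\sum z_jA_j$ has positive definite imaginary part and is invertible. Finally, the pgf of $X_j$ is $\det(I+(z-1)A_j)$.
\end{proof}

\subsection{Horn's inequalities}

Let $E=(E_i)_{i=0}^m$ be a complete flag in $\CC^m$ and let $W$ be a subspace. The position $\Pos(W,E)$ is the set of $i\in[m]$ such that $W$ contains a vector of $E_i\setminus E_{i-1}$. It has $\dim W$ elements, and $W'\subseteq W$ implies $\Pos(W',E)\subseteq\Pos(W,E)$.

For $J\subseteq[m]$ with $|J|=r$, the Schubert variety $\Omega_J(E)$ consists of the $r$-dimensional subspaces whose position, listed increasingly, is entrywise at most $J$. Its codimension in the Grassmannian is
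\[
\codim J=\#\{(i,l):i\in J,\ l\in[m]\setminus J,\ i<l\}.
\]
A tuple $(J_j)_j$ of $r$-subsets is \emph{intersecting} if $\bigcap_j\Omega_{J_j}(E^{(j)})\neq\varnothing$ for every choice of flags. Intersecting tuples are listed by Horn's recursion, and they satisfy
\begin{equation}\label{eq:dim}
\sum_j\codim J_j\le r(m-r);
\end{equation}
see Theorem 5.3.4 and (4.2.7) in \cite{BVW}. The following result of \cite{Kl,KT} is contained in Corollaries 2.13 and 6.3.3 of \cite{BVW}, after subtracting the identity from one summand.

\begin{theorem}\label{thm:horn}
Let $\lambda^{(j)}\in\RR^m$ be finitely many non-increasing vectors whose entries add up to $m$ in total. There are Hermitian matrices $A_j$ with eigenvalues $\lambda^{(j)}$ and $\sum_jA_j=I_m$ if and only if
\begin{equation}\label{eq:horn}
\sum_j\sum_{i\in J_j}\lambda^{(j)}_i\le r
\end{equation}
for every $0<r<m$ and every intersecting tuple $(J_j)_j$ of $r$-subsets of $[m]$.
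\end{theorem}

\section{Extremal negative dependence}\label{sec:ext}

A pair of discrete variables is countermonotonic if its support does not contain two points $(y,z)$ and $(y',z')$ with $y<y'$ and $z<z'$. We recall three notions from \cite{PW}.

\begin{definition}
A vector $\XX\in\FF$ is $\Sigma$-countermonotonic if $\sum_{j\in\Lambda}X_j$ and $\sum_{j\notin\Lambda}X_j$ are countermonotonic for all $\Lambda\subseteq[d]$. It is $\Sigma_{cx}$-smallest if its sum is dominated in convex order by the sum of every vector in $\FF$. It is a joint mix if $S$ is constant.
\end{definition}

Let $\FF^*$ be the possibly empty convex polytope of distributions in $\FF$ for which $\lfloor\mu\rfloor\le S\le\lceil\mu\rceil$. Its elements are $\Sigma$-countermonotonic, because the sums at two strictly ordered integer points differ by at least $2$. Among integer distributions with mean $\mu$, the one carried by $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ is the smallest in convex order. Thus $\FF^*$, when it is not empty, is exactly the set of $\Sigma_{cx}$-smallest elements.

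For Bernoulli marginals with means $\pp$, Theorem 4.1 of \cite{CMMS} identifies $\FF^*$ with the class $\BB_d^\Sigma(\pp)$ of all $\Sigma$-countermonotonic distributions. The result that we extend is the following. The entropy of a probability mass function (pmf) $f$ is $H(f)=-\sum f\ln f$.

\begin{theorem}[{\cite[Theorem 4.2]{CMMS}}]\label{thm:source}
For every $\pp\in(0,1)^d$, the maximum entropy pmf in $\BB_d^\Sigma(\pp)$ is strongly Rayleigh. It is the pmf of a vector of independent Bernoulli variables, with means in $(0,1)$, conditioned on having its sum in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$.
\end{theorem}

From now on $m=\lceil\mu\rceil$. If $\mu<m$, the \emph{completion} of $\FF$ is the class with one more marginal, Bernoulli with mean $m-\mu$. If $\mu=m$, the completion is $\FF$ itself.

\begin{lemma}\label{lem:comp}
If $\mu<m$, the map $\XX\mapsto(m-S,\XX)$ is a bijection from $\FF^*$ onto the joint mixes of the completion. It and its inverse preserve the entropy and the strongly Rayleigh property.
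\end{lemma}

\begin{proof}
The new component is a function of $\XX$, and the new pgf is the homogenization of $\PP_{\XX}$. Apply (S2).
\end{proof}

Completion leaves $n$ unchanged and does not decrease $V$.

\section{Main results}\label{sec:main}

\subsection{Characterization of the admissible Fr\'echet classes}

We first show that, for strongly Rayleigh vectors, the equivalence between $\Sigma$-countermonotonicity and membership of $\FF^*$ holds for all bounded count marginals.

\begin{proposition}\label{prop:two}
A strongly Rayleigh vector $\XX\in\FF$ is $\Sigma$-countermonotonic if and only if it belongs to $\FF^*$.
\end{proposition}

\begin{proof}
Only one implication needs proof. Let $\XX$ be $\Sigma$-countermonotonic. Applying \eqref{eq:HV} to $(X_1,X_2)$ gives $\mathrm{Cov}(X_1,X_2)=-\mathrm{tr}(A_1A_2)\le0$. So $X_1-X_2$ is not constant, and $S-X_h$ is non-constant for some $h\in\{1,2\}$.

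The pair $(X_h,S-X_h)$ is strongly Rayleigh. By (S2) and (S3), its support is
\[
\{(y,z)\in\mathbb{Z}^2:\ y_0\le y\le y_1,\ z_0\le z\le z_1,\ s_0\le y+z\le s_1\},
\]
where we may take all six bounds to be attained. Then $y_0<y_1$, $z_0<z_1$, and $y_0+z_0\le s_0\le s_1\le y_1+z_1$.

Suppose that $s_1\ge s_0+2$. Then $y_0+z_0\le s_0\le(y_1-1)+(z_1-1)$, so there are integers $y\in[y_0,y_1-1]$ and $z\in[z_0,z_1-1]$ with $y+z=s_0$. Both $(y,z)$ and $(y+1,z+1)$ lie in the support, against countermonotonicity. Hence $s_1\le s_0+1$, and $\XX\in\FF^*$.
\end{proof}

\begin{theorem}\label{thm:char}
The following statements are equivalent:
\begin{enumerate}
\item $\FF$ contains a strongly Rayleigh $\Sigma$-countermonotonic vector.
\item Every $F_j$ is Poisson binomial, $n\le m$, and the spectra of the marginals of the completion are the eigenvalues of Hermitian matrices that add up to $I_m$.
\item Every $F_j$ is Poisson binomial, $n\le m$, and the spectra of the marginals of the completion satisfy \eqref{eq:horn}.
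\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:two} and Lemma~\ref{lem:comp}, statement 1 holds if and only if the completion contains a strongly Rayleigh joint mix. Such a vector has Poisson binomial marginals bounded by $m$, and its sum has spectrum $(1,\dots,1)\in\RR^m$. So the two parts of Lemma~\ref{lem:mat} show that statements 1 and 2 are equivalent. Theorem~\ref{thm:horn} gives the equivalence of 2 and 3.
\end{proof}

\begin{example}
The obstruction is not only the emptiness of $\FF^*$. For two $\mathrm{Bin}(2,\frac13)$ marginals, the countermonotonic pair has pgf $\frac19(3z+3w+z^2+zw+w^2)$ and belongs to $\FF^*$. Here $m=2$, and statement 2 would require $\frac13I_2+\frac13I_2$ to differ from $I_2$ by a matrix of rank one. Hence this pair is not strongly Rayleigh.
\end{example}

\subsection{$\Sigma$-countermonotonicity and the strongly Rayleigh property}

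We now give a condition that does not require knowing the spectra.

\begin{theorem}\label{thm:var}
Let $F_1,\dots,F_d$ be Poisson binomial. If $n=1$ or
\[
V\ge2n-1,
\]
then $\FF$ contains a strongly Rayleigh vector that is $\Sigma$-countermonotonic and $\Sigma_{cx}$-smallest. For every $n\ge2$, the statement is false if $2n-1$ is replaced by any smaller number.
\end{theorem}

The proof examines a subspace that violates Horn's inequalities, as in the semistability approach of \cite{Kl,BVW}. The threshold comes from the following inequality.

\begin{lemma}\label{lem:pair}
Let $k,l\ge1$, $k+l\le n$ and $k\le t\le n$, and put $c=2(n-t)/t$. If $x,y\in[0,1]$ and $x+y\ge1$, then
\[
\frac{cx+x^2}{l}+\frac{y^2}{k}\ge\frac1t .
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $x=1-y$ and $l=n-k$. The difference of the two sides, multiplied by $k(n-k)$, is then
\[
ny^2-\frac{2kn}{t}\,y+\frac{k(n-t+k)}{t}=n\Big(y-\frac kt\Big)^2+\frac{k(n-t)(t-k)}{t^2}\ge0 .\qedhere
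\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Passing to the completion, we assume $\mu=m$. We have $n\le m$: this is clear if $n=1$, and otherwise $m\ge V\ge2n-1$. By Theorem~\ref{thm:char} and Proposition~\ref{prop:two}, it suffices to prove \eqref{eq:horn}. Suppose that one of these inequalities fails.

\emph{Step 1: a minimal violating subspace.} For a tuple of subsets that is not intersecting, the tuples of flags whose Schubert varieties meet form a proper closed subvariety of an irreducible variety. We choose flags $E^{(1)},\dots,E^{(d)}$ outside these finitely many subvarieties. Then the tuple of positions of every subspace is intersecting. Put
\[
\wt(W)=\sum_{j=1}^d\ \sum_{i\in\Pos(W,E^{(j)})}\lambda^{(j)}_i .
\]
A subspace lying in all the Schubert varieties of the failing inequality satisfies $\wt(W)>\dim W$. Among all subspaces with this property, let $W$ have the smallest dimension $r$. Since $\wt(\CC^m)=m$, we have $0<r<m$. Define
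\[
J_j=\Pos(W,E^{(j)}),\qquad K_j=[n_j]\cap J_j,\qquad L_j=[n_j]\setminus J_j,\qquad k_j=|K_j|,\qquad l_j=|L_j|,
\]
\[
\alpha=\sum_jk_j-r,\qquad\beta=m-r .
\]
Let $x_{j,i}=1-\lambda^{(j)}_i$ for $i\in K_j$, and $y_{j,i}=\lambda^{(j)}_i$ for $i\in L_j$. We write $\sum x$, $\sum x^2$, and so on, for sums over all these indices. Then
\begin{equation}\label{eq:ab}
\sum x=\sum_jk_j-\wt(W)<\alpha,\qquad \sum y=m-\wt(W)<\beta .
\end{equation}
In particular, $\alpha$ and $\beta$ are positive integers.

\emph{Step 2: $k_j\le\alpha$ and $l_j\le\beta$ for all $j$.} The second bound holds because $[m]\setminus J_j$ has $\beta$ elements. For the first, let
\[
W'=\sum_{h\ne j}\big(W\cap E^{(h)}_{n_h}\big)\subseteq W,\qquad\text{so that}\quad\dim W'\le\sum_{h\ne j}k_h .
\]
For $h\neq j$, the subspaces $W'$ and $W$ have the same intersection with $E^{(h)}_{n_h}$, so the $h$-th terms of their weights agree. In passing from $W$ to $W'$, the $j$-th term loses $r-\dim W'$ summands, each at most $1$. Hence $\wt(W')-\dim W'\ge\wt(W)-r>0$. By minimality $W'=W$. Thus $r\le\sum_{h\ne j}k_h$, which says that $k_j\le\alpha$.

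\emph{Step 3: counting pairs.} Let $P_j$ be the set of pairs $(i,i')\in K_j\times L_j$ with $i'<i$. For $i\in K_j$, the elements of $[m]\setminus J_j$ smaller than $i$ all lie in $L_j$. Therefore $\codim J_j\ge k_j\beta-|P_j|$, and \eqref{eq:dim} gives
\begin{equation}\label{eq:pairs}
\alpha\beta\le\sum_j|P_j| .
\end{equation}
If $n=1$, every $P_j$ is empty, and we already have a contradiction. In general, the spectra are non-increasing, so $x_{j,i}+y_{j,i'}\ge1$ for every $(i,i')\in P_j$.

\emph{Step 4: bounding the variance.} We have $V=\sum x(1-x)+\sum y(1-y)$. This identity and the conclusions of Steps 1--3 are symmetric under the exchange of $(x,k_j,\alpha)$ and $(y,l_j,\beta)$. So we may assume $\alpha\le\beta$.

Let $t=\min(\alpha,n)$ and $c=2(n-t)/t$. By Step 2, $k_j\le t$. Apply Lemma~\ref{lem:pair} with $k=k_j$ and $l=l_j$ to each pair in $P_j$, and add the results. An index in $K_j$ occurs in at most $l_j$ pairs, and an index in $L_j$ in at most $k_j$ pairs. Using \eqref{eq:pairs}, we get
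\[
\frac{\alpha\beta}{t}\le c\sum x+\sum x^2+\sum y^2 .
\]
Together with \eqref{eq:ab}, this yields
\[
V\le(1+c)\sum x+\sum y-\frac{\alpha\beta}t<(1+c)\alpha+\beta-\frac{\alpha\beta}{t}.
\]
If $\alpha\le n$, the right-hand side is $2n-\alpha\le2n-1$. If $\alpha>n$, it is $n-(\alpha-n)(\beta-n)/n\le n$. In both cases $V<2n-1$, a contradiction.

\emph{Step 5: sharpness.} Let $n\ge2$, $a\in(1/n,1)$, and let $M\ge n$ be an integer. Take $M$ marginals $\mathrm{Bin}(n,1-a/M)$, followed by $M$ Bernoulli marginals with mean $(an-1)/M$. Then $\mu=Mn-1$, and $V\to2an-1$ as $M\to\infty$. So $V$ comes arbitrarily close to $2n-1$.

Suppose that $\XX$ in this class is strongly Rayleigh and $\Sigma$-countermonotonic. By Proposition~\ref{prop:two}, $S=Mn-1$. Hence the variables $Y_j=n-X_j$, $j\in[M]$, satisfy $\sum_jY_j\ge1$, and the spectrum of their sum contains $1$. The vector $(Y_1,\dots,Y_M)$ is strongly Rayleigh, because $z\mapsto1/z$ exchanges the upper and lower half-planes and a pgf has real coefficients. Since $Y_j\sim\mathrm{Bin}(n,a/M)$, Lemma~\ref{lem:mat} gives $M$ matrices of norm $a/M$ whose sum has the eigenvalue $1$. This is impossible, as $a<1$.
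\end{proof}

For instance, if all marginals equal a Poisson binomial distribution with variance $\tau^2$, the theorem applies in every dimension $d\ge(2n-1)/\tau^2$.

\subsection{Maximum entropy}

Let the marginals be Poisson binomial. Write $\sigma(x)=e^x/(1+e^x)$, and define the log-odds $\ell_{j,i}$ by $\sigma(\ell_{j,i})=\lambda^{(j)}_i$. Put
\[
\delta_j=\min_{i<n_j}(\ell_{j,i}-\ell_{j,i+1}),\qquad \kappa=\max_j\big(n_j-1+\delta_j^{-2}\big)\in[0,\infty],
\]
with $\delta_j=\infty$ when $n_j=1$. Thus $\kappa=0$ exactly when all marginals are Bernoulli. No separation is required between the spectra of different marginals.

\begin{theorem}\label{thm:ent}
There is a universal constant $C$ with the following property. If $F_1,\dots,F_d$ are Poisson binomial and $V\ge C\kappa$, then $\FF^*$ is not empty, and it has a unique pmf $f^H$ of maximum entropy, which is strongly Rayleigh. Moreover, $f^H$ is the pmf of a vector of independent Poisson binomial variables conditioned on having its sum in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$.
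\end{theorem}

We shall choose the independent variables by a fixed point argument. To locate the zeros of the resulting marginal pgfs, we need a variant of the classical local limit theorem in which some of the success probabilities lie outside $[0,1]$. We write $[y^m]$ for the coefficient of $y^m$.

\begin{lemma}\label{lem:signed}
There is a constant $C_0$ with the following property. Let $c_1,\dots,c_N$ be real numbers with integer sum $m$, and let
\[
v_+=\sum_{c_k\in[0,1]}c_k(1-c_k),\qquad v_-=\sum_{c_k\notin[0,1]}c_k(c_k-1).
\]
If $v_+\ge C_0(1+v_-)$, then $[y^m]\prod_k(1-c_k+c_ky)>0$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which $v_+/(1+v_-)\to\infty$. Put $v=v_+-v_-$, so that $v\sim v_+\to\infty$. The coefficient equals $\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)\,dt$, where
\[
\varphi(t)=\prod_k(1-c_k+c_ke^{\mathrm it})e^{-\mathrm ic_kt}.
\]
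The identity $|1-c+ce^{\mathrm it}|^2=1-2c(1-c)(1-\cos t)$ holds for all real $c$. It gives
\[
|\varphi(t)|\le e^{-v(1-\cos t)}\le e^{-2vt^2/\pi^2},\qquad|t|\le\pi .
\]

Fix $x\in\RR$. Since $|c_k|\le1+\sqrt{v_-}$, both $t$ and $c_kt$ tend to $0$ uniformly in $k$ and in $|t|\le|x|/\sqrt v$. The logarithm of the $k$-th factor of $\varphi$ vanishes at $0$ together with its derivative. In this range of $t$, its second derivative is
\[
-\frac{c_k(1-c_k)e^{\mathrm it}}{(1-c_k+c_ke^{\mathrm it})^2}=-c_k(1-c_k)(1+o(1)),
\]
uniformly. Hence $\ln\varphi(x/\sqrt v)=-\frac{x^2}{2v}\big(v+o(v_++v_-)\big)\to-x^2/2$. By dominated convergence, $\sqrt v$ times the coefficient tends to $(2\pi)^{-1/2}>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
The case $\kappa=0$ is Theorem~\ref{thm:source}. Otherwise $1\le\kappa<\infty$. Completion does not change $\kappa$, so we assume $\mu=m$ until the last paragraph. Put $\delta=\kappa^{-1/2}\le1$. Then $\delta_j\ge\delta$ and $n_j\le2\kappa$ for all $j$. Below, all implicit constants are universal and do not depend on $C$.

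\emph{Step 1: the family of candidates.} Let $N=\sum_jn_j$. For $\theta=(\theta_{j,i})\in\RR^N$, take independent Bernoulli variables with means $\sigma(\theta_{j,i})$ and condition them on having sum $m$. Let $X^\theta_j$ be the sum of those in block $j$. The pgf of the conditioned Bernoulli vector is proportional to $e_m((e^{\theta_{j,i}}z_{j,i})_{j,i})$. So $\XX^\theta$ is a strongly Rayleigh joint mix, by (S4) and (S1). Its distribution does not change if a constant is added to all coordinates of $\theta$.

Let $D$ be the compact convex set of all $\theta=\ell+h$ such that
\begin{equation}\label{eq:D}
|h_{j,i}|\le1,\qquad|h_{j,i}-h_{j,i+1}|\le\tfrac12(\ell_{j,i}-\ell_{j,i+1}).
\end{equation}
For $\theta\in D$, let $\bar\theta=\theta+s_0\boldsymbol1$, where $s_0$ is determined by $\sum\sigma(\bar\theta_{j,i})=m$. The number $s_0$ is continuous in $\theta$. Since $\sum\sigma(\ell_{j,i})=m$, we have $|s_0|\le1$, and so $|\bar\theta_{j,i}-\ell_{j,i}|\le2$.

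\emph{Step 2: saddle points.} Fix $\theta\in D$ and a block $j$, and write $\bar\theta_i=\bar\theta_{j,i}$. Consecutive values $\bar\theta_i$ are at least $\delta/2$ apart. Let $R$ be the set of indices outside block $j$, and put
\[
g(s)=\sum_{q\in R}\sigma(\bar\theta_q+s).
\]
We have $\sigma'(x+h)\ge e^{-|h|}\sigma'(x)$ and $V=\sum\sigma'(\ell_{j,i})$, the sum being over all blocks. Therefore
\begin{equation}\label{eq:g}
g'(s)\ge e^{-3}(V-n_j/4)\ge e^{-3}(C-\tfrac12)\kappa,\qquad|s|\le1 .
\end{equation}

Let $\varepsilon=\delta/50$ and $U=\{\bar\theta_i\pm\varepsilon:i\in[n_j]\}$. For every $u\in U$,
\begin{equation}\label{eq:sq}
\sum_i(u-\bar\theta_i)^{-2}\le\varepsilon^{-2}+2\sum_{k\ge1}(k\delta/4)^{-2}=O(\kappa).
\end{equation}
Put $\gamma(x)=1/(1-e^x)$ and $b(u)=\sum_i\gamma(u-\bar\theta_i)$. The function $\gamma(x)+1/x$ extends to a bounded Lipschitz function on $\RR$. Hence
\[
|\gamma(x)|\le O(1)+x^{-2},\qquad|\gamma(x)-\gamma(x')|\le|x-x'|\big(O(1)+|xx'|^{-1}\big).
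\]
By \eqref{eq:sq}, the bound $n_j\le2\kappa$ and the Cauchy--Schwarz inequality, we obtain for $u,u'\in U$
\[
\Big|b(u)-\sum_i\sigma(\bar\theta_i)\Big|=O(\kappa),\qquad|b(u)-b(u')|=O(\kappa)\,|u-u'| .
\]
Recall that $g(0)=m-\sum_i\sigma(\bar\theta_i)$. If $C$ is large enough, \eqref{eq:g} now shows that the equation $b(u)+g(s)=m$ has a unique solution $s=s(u)$, and that
\begin{equation}\label{eq:s}
|s(u)|\le\tfrac1{50},\qquad|s(u)-s(u')|\le\tfrac1{50}|u-u'|,\qquad u,u'\in U .
\end{equation}

\emph{Step 3: the zeros of a marginal.} The pgf of $X^\theta_j$ is a positive multiple of
\[
G(z)=[y^m]\prod_i(1+e^{\bar\theta_i}zy)\prod_{q\in R}(1+e^{\bar\theta_q}y).
\]
Let $u\in U$ and $s=s(u)$. Replacing $y$ by $e^sy$, we see that $G(-e^{-u-s})$ is a positive multiple of
\[
\prod_i(1-e^{\bar\theta_i-u})\cdot[y^m]\prod_k(1-c_k+c_ky),
\]
where the $c_k$ are the numbers $\gamma(u-\bar\theta_i)$, $i\in[n_j]$, and $\sigma(\bar\theta_q+s)$, $q\in R$. They add up to $m$, by the definition of $s(u)$.

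We have $0<\gamma(x)(\gamma(x)-1)=1/(4\sinh^2(x/2))\le x^{-2}$. Thus, in the notation of Lemma~\ref{lem:signed}, $v_-=O(\kappa)$ by \eqref{eq:sq}, while $v_+=g'(s)$ is bounded below by \eqref{eq:g}. If $C$ is large enough, the lemma applies. So $G(-e^{-u-s(u)})$ is non-zero and has the sign of $(-1)^{\#\{i:\bar\theta_i>u\}}$.

By \eqref{eq:s}, the map $u\mapsto u+s(u)$ is strictly increasing on $U$. Consequently, for each $i$ the polynomial $G$ has a zero $-e^{-\psi_i}$ with
\[
\bar\theta_i-\varepsilon+s(\bar\theta_i-\varepsilon)<\psi_i<\bar\theta_i+\varepsilon+s(\bar\theta_i+\varepsilon),
\]
and these $n_j$ intervals are disjoint. Since $\deg G\le n_j$, we have found all the zeros. They are simple, so they depend continuously on $\theta$, and $X_j^\theta$ has spectrum $(\sigma(\psi_i))_i$.

By \eqref{eq:s}, $|\psi_i-\bar\theta_i-s(\bar\theta_i-\varepsilon)|\le2\varepsilon$. This gives $|\bar\theta_i-\psi_i|\le1$. With $\Delta=\bar\theta_i-\bar\theta_{i+1}\ge\delta/2$, it also gives
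\[
|(\bar\theta_i-\psi_i)-(\bar\theta_{i+1}-\psi_{i+1})|\le4\varepsilon+\frac{\Delta}{50}\le\frac{\Delta}{3}\le\frac12(\ell_{j,i}-\ell_{j,i+1}),
\]
where the last inequality follows from \eqref{eq:D}.

\emph{Step 4: the fixed point.} Collect the numbers $\psi_i$ of all blocks into a vector $\psi(\theta)\in\RR^N$. By Step 3, $\theta\mapsto\ell+\bar\theta-\psi(\theta)$ is a continuous map of $D$ into itself. By Brouwer's theorem it has a fixed point $\theta$, at which $\psi(\theta)=\ell+s_0\boldsymbol1$. The means of the $X_j^\theta$ add up to $m$, so $\sum\sigma(\ell_{j,i}+s_0)=m$. This forces $s_0=0$. Hence $X^\theta_j\sim F_j$ for every $j$, and $\XX^\theta\in\FF^*$.

\emph{Step 5: entropy.} Let $f^H$ be the pmf of $\XX^\theta$ and $\ba^{(j)}=(e^{\theta_{j,i}})_i$. On the set of $\xx$ with $0\le x_j\le n_j$ and $\sum x_j=m$, we have
\[
f^H(\xx)\propto\prod_je_{x_j}(\ba^{(j)})>0 .
\]
Every $f\in\FF^*$ is carried by this set, and $\sum f\ln f^H$ depends only on the marginals of $f$. Therefore $H(f^H)-H(f)=\sum f\ln(f/f^H)$, which is positive unless $f=f^H$.

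Finally, if the class was completed, Lemma~\ref{lem:comp} carries the conclusion back to the original class. To obtain the stated representation, shift $\theta$ so that the added Bernoulli variable has mean $1/2$ before conditioning. Summing over its two values amounts to conditioning the other variables on having sum $m-1$ or $m$.
\end{proof}

The next two examples show that neither term in $\kappa$ can be replaced by one of smaller order.

\begin{example}
Let $n\ge3$. Take one marginal with log-odds $-1,-2,\dots,-n$, and $2(n-2)$ Bernoulli marginals with mean $\frac12$. Then $\delta_1=1$, $\kappa=n$ and $V\ge(n-2)/2$. The first marginal has mean less than $1$, so $\mu<n-1$. As $X_1$ takes the value $n$, the class $\FF^*$ is empty.
\end{example}

\begin{example}\label{ex:gap}
Let $M$ be large and $0\le\eta^2\le1/(8M)$, with $\eta\ge0$. Let $F_1$ have spectrum $(\frac{1+\eta}2,\frac{1-\eta}2)$. Add $M$ Bernoulli marginals with mean $\frac14$ and $M$ with mean $\frac34$, and denote these $2M$ means by $p_i$. Then $\mu=M+1$, $n=2$ and $V\sim3M/8$. By Theorem~\ref{thm:var}, the class contains a strongly Rayleigh joint mix. We prove that the joint mix $f^H$ of maximum entropy is not strongly Rayleigh.

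Given $X_1=x$, draw the Bernoulli components from the distribution of Theorem~\ref{thm:source} with means $p_i+(1-x)/(2M)$. This produces a joint mix that charges every possible point. So $f^H$ also charges every such point. By Lagrange multipliers, its Bernoulli part has a pmf of the form $w_k\prod_ia_i^{\xi_i}$, where $\xi\in\{0,1\}^{2M}$, $k=\sum\xi_i$, all $a_i>0$, and $w_k>0$ exactly when $|k-M|\le1$. With $e_k=e_k(\ba)$, the distribution of $X_1$ gives
\[
w_Me_M=\frac{1+\eta^2}2,\qquad w_{M\pm1}e_{M\pm1}=\frac{1-\eta^2}4 .
\]
Suppose that $f^H$ is strongly Rayleigh. Substituting $z_i=z/a_i$ in the pgf of the Bernoulli part shows that $\sum_kw_k\binom{2M}kz^k$ has only real zeros. The discriminant condition is
\begin{equation}\label{eq:disc}
\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^2\ge\frac{e_M^2}{e_{M-1}e_{M+1}}\Big(\frac M{M+1}\Big)^2 .
\end{equation}

Let $A$ and $B$ be independent random $M$-subsets of $[2M]$, drawn with probability proportional to the product of their weights $a_i$. A monomial with $2j$ variables of degree one that occurs in $e_M^2$ has coefficient $\binom{2j}j$ there. Its coefficient in $e_{M-1}e_{M+1}$ is $\frac j{j+1}\binom{2j}{j}$. By Jensen's inequality,
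\[
1-\frac{e_{M-1}e_{M+1}}{e_M^2}=E\Big[\frac1{1+|A\setminus B|}\Big]\ge\frac1{1+v},\qquad v=\sum_i\pi_i(M)(1-\pi_i(M)),
\]
where $\pi_i(k)$ is the inclusion probability of $i$ for subsets of size $k$.

The odds of $\pi_i(k)$ are $a_ie_{k-1}(\ba_{-i})/e_k(\ba_{-i})$, where $\ba_{-i}$ omits $a_i$. They increase with $k$ by Newton's inequalities. Hence $\sum_i|\pi_i(M\pm1)-\pi_i(M)|=1$. The vector $(p_i)$ is a convex combination of $\pi(M-1)$, $\pi(M)$ and $\pi(M+1)$, so $v\le\sum_ip_i(1-p_i)+1=3M/8+1$.

The right-hand side of \eqref{eq:disc} is therefore at least
\[
\Big(1+\frac1v\Big)\Big(\frac M{M+1}\Big)^2\ge1+\frac2{3M}+O(M^{-2}),
\]
whereas the left-hand side is at most $1+\frac1{2M}+O(M^{-2})$. This is a contradiction for large $M$.

For $\eta^2=1/(8M)$ we have $\delta_1^{-2}\sim M/2$, so the conclusion of Theorem~\ref{thm:ent} fails with $V\sim\frac34\delta_1^{-2}$. For $\eta=0$, the only non-Bernoulli marginal is $\mathrm{Bin}(2,\frac12)$, and the conclusion fails for arbitrarily large $V$.
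\end{example}

\section{Block sums in the class $\BB_d^\Sigma(\pp)$}\label{sec:blocks}

Our results also strengthen the existence statement of \cite{CMMS} within the Bernoulli class: one can prescribe the distributions of subtotals as well as the means. The necessity of majorization below is a known property of strongly Rayleigh vectors; see \cite{AB}.

\begin{corollary}
Let $\pp\in(0,1)^d$, and let $\Lambda_1,\dots,\Lambda_q$, $q\ge2$, be a partition of $[d]$. Let $G_h$ be Poisson binomial with spectrum $\lambda^{(h)}\in(0,1)^{|\Lambda_h|}$. There is a strongly Rayleigh $\XX\in\BB_d^\Sigma(\pp)$ with $\sum_{i\in\Lambda_h}X_i\sim G_h$ for all $h$ if and only if
\begin{enumerate}
\item $\lambda^{(h)}$ majorizes $(p_i)_{i\in\Lambda_h}$ for every $h$, and
\item $\FF(G_1,\dots,G_q)$ satisfies the equivalent conditions of Theorem~\ref{thm:char}.
\end{enumerate}
Condition 2 is automatic if the variances of the $G_h$ add up to at least $2\max_h|\Lambda_h|-1$.
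\end{corollary}

\begin{proof}
We use the Schur--Horn theorem \cite{Ho}: a Hermitian matrix with given eigenvalues and given diagonal exists if and only if the eigenvalues majorize the diagonal. Applied to Gram matrices, it shows that a positive semidefinite matrix with non-zero eigenvalues $\lambda^{(h)}$ can be written as $\sum_{i\in\Lambda_h}t_it_i^*$ with $\|t_i\|^2=p_i$ if and only if condition 1 holds for block $h$.

If $\XX$ exists, Lemma~\ref{lem:mat} applied to block $h$ gives such a decomposition, and hence condition 1. The vector of block sums is strongly Rayleigh and $\Sigma$-countermonotonic, which is condition 2.

Conversely, take the matrices of Theorem~\ref{thm:char} for the completion of $\FF(G_1,\dots,G_q)$, and decompose the matrix $A_h$ of each block as above. Apply the second part of Lemma~\ref{lem:mat} to the resulting matrices of rank one, and delete the completing component if there is one. The vector obtained is strongly Rayleigh and belongs to $\BB_d^\Sigma(\pp)$. Its $h$-th block sum has pgf $\det(I+(z-1)A_h)$, which is the pgf of $G_h$. The last assertion follows from Theorem~\ref{thm:var}.
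\end{proof}

\end{document}
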